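# The Price of In-Path Aggregation in One-bit Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed mean estimation when $n$ clients compress $d$-dimensional vectors to one bit per coordinate and the network adds their messages, so that the server sees only the sum. When messages are decoded separately, DRIVE attains an error of $O(1/n)$. We prove that no protocol with $d(1+o(1))$ summed bits does so, whatever its encoders and decoder. For $d$ bits and $n\le d$, the optimal error is $\Theta(\sqrt{\log\log n}/n)$. The matching algorithm hides additional counters in modular checksums of the sum, and improves on the $O(\log(nd)/n)$ guarantee of previous summable one-bit protocols.

## 1 Introduction

In distributed training, gradients are often added on their way to the server, by a programmable switch or in an All-Reduce operation. It is therefore useful to compress gradients into messages that can be added without being decoded [4].

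DRIVE, by Vargaftik et al. [1], estimates the mean of $n$ vectors with a Normalized Mean Squared Error (NMSE) of $O(1/n)$ using $d(1+o(1))$ bits per client. Each client applies its own random rotation, so the sum of the messages does not suffice for decoding. The authors point out this obstacle to in-path aggregation and ask how to reduce the resulting overhead.

Known summable protocols give up either accuracy or bandwidth. A common rotation followed by quantization over a common range [2, 3] uses $d$ bits and guarantees an error of $O(\log(nd)/n)$. THC [4] builds a system on this approach. Kashin's representation [5, 6] gives $O(1/n)$ with $\lambda d$ bits for a fixed $\lambda>1$. QUIC-FL [7] gives $O(1/n)$ with a common rotation, but sends a constant fraction of the coordinates separately. To our knowledge, the best lower bound was the $\Omega(1/n)$ that also holds without summation [2].

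We determine the cost of summation. We present CHIME, which uses exactly $d$ summed bits and has an error of $O(\sqrt{\log\log n}/n)$. We then prove a matching lower bound. It allows biased estimates, correlated clients, nonlinear decoders, unlimited computation, and short side messages such as DRIVE's scale. For $n\le d$ and $(1+\varepsilon)d$ summed bits with small $\varepsilon$, the optimal error is
$$\Theta\Big(\tfrac1n\sqrt{\log\min\{\log n,\,1/\varepsilon\}}\Big).$$

## 2 Problem Formulation and Notation

**Summable Mean Estimation.** Client $\mathfrak c\in\{1,\dots,n\}$ holds $x_{(\mathfrak c)}\in\mathbb R^d$ with $\|x_{(\mathfrak c)}\|_2\le1$. In an *$(r,\ell)$-summable protocol*, where $0\le r\le d$, it computes a vector of $m=d+r$ bits and a *side message* of $\ell$ bits. The server receives all side messages and the *tally*, which is the coordinate-wise integer sum of the bit vectors. It outputs an estimate $\widehat{x_{\rm avg}}$ of the average $x_{\rm avg}$. The protocol's error is
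$$\mathrm{Err}=\sup_{x_{(1)},\dots,x_{(n)}}\mathbb E\,\|\widehat{x_{\rm avg}}-x_{\rm avg}\|_2^2 .$$
The NMSE of [1] divides the squared error by the clients' average squared norm. The two measures agree on unit vectors, and a lower bound on $\mathrm{Err}$ is a lower bound on the worst-case NMSE.

**Shared Randomness.** All parties share unlimited randomness. Clients may use different encoders, but do not interact.

**Notation.** $C$ and $c$ are positive absolute constants that may change between lines. Numbered constants are fixed. Entropies are in nats, and $d/0=\infty$. We write $\mathrm{mmse}(X\mid O)=\mathbb E\|X-\mathbb E[X\mid O]\|_2^2$, and $X_J$ for the coordinates of $X$ in a set $J$. We use three standard facts [8].

- **(F1)** An integer random variable with variance $u$ has entropy at most $\frac12\ln\big(2\pi e(u+\frac1{12})\big)$.
- **(F2)** If $\theta\sim\mathcal N(0,\sigma^2I_d)$, then $I(\theta;O)\ge\frac d2\ln\frac{\sigma^2d}{\mathrm{mmse}(\theta\mid O)}$.
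- **(F3)** If $P_1,\dots,P_t$ are independent, then $I(P_1,\dots,P_t;O)\ge\sum_aI(P_a;O)$.

## 3 The CHIME Algorithm

CHIME (Counters Hidden In Modular Encodings) starts from the observation that a few redundant coordinates shrink the quantization range. The following lemma combines the truncation idea of [5] with the Garnaev–Gluskin theorem. Its proof appears in Appendix A.1.

**Lemma 1.** *Let $1\le p\le d$, $D=d+p$ and $\lambda=D/p$. There are $U\in\mathbb R^{d\times D}$ with $UU^T=I$ and $1\le B\le C\sqrt{\ln\lambda}$ with the following property. If $\|x\|_2\le\sqrt d$ and $R$ is a uniform random rotation, then with probability at least $1-2e^{-cd/\lambda^2}$ some $y\in[-B,B]^D$ satisfies $Uy=Rx$ and $\|y\|_1\le2D$.*

We now fit $D$ counters into $d$. Let $k=\lceil\log_2(n+1)\rceil$ and $p=\lfloor d/k^2\rfloor$. Fix $p$ disjoint *blocks* of the $d$ positions, each arranged as a $k\times k$ array with rows $0,\dots,k-1$. For $z\in\mathbb Z^d$, define
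$$\chi_i(z)=\sum_{a=0}^{k-1}2^a\sum_{j\,\in\,\text{row $a$ of block $i$}}z_j \pmod{2^k}.$$
This checksum is additive, and a client can give it any value by overwriting one bit per row. Writing a message into a checksum is the syndrome coding used in steganography [9], and adding syndromes goes back to Körner and Marton [10].

**Algorithm 1: CHIME**

*Shared randomness:* one rotation $R$ and, independently for each client, uniform thresholds $\tau\in[-B,B]^D$ and uniform masks $\mu\in(\mathbb Z/2^k\mathbb Z)^p$.

*Client with input $x$:*
1. Find $y$ as in Lemma 1 for the vector $\sqrt d\,x$. If there is none, set $y=0$.
2. Set $z_j=\mathbf 1[\tau_j<y_j]$ for $j\le D$.
3. In each block $i$, pick one uniformly random position per row. Overwrite these bits so that $\chi_i(z_1,\dots,z_d)=z_{d+i}+\mu_i$.
4. Send $(z_1,\dots,z_d)$.

*Server with tally $S$:*
1. For $i\le p$, set $S_{d+i}=\big(\chi_i(S)-\sum_{\mathfrak c}\mu_{(\mathfrak c),i}\big)\bmod 2^k$.
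2. Let $\pi_j=1/k$ if $j$ is in a block and $\pi_j=0$ otherwise. For $j\le D$, set $\widehat Y_j=\frac{2B}{1-\pi_j}\big(S_j-\sum_{\mathfrak c}\mathbf 1[\tau_{(\mathfrak c),j}<0]\big)$.
3. Output $R^TU\widehat Y/(n\sqrt d)$.

Comparing both $y_j$ and $0$ with the same threshold is the correlated sampling of [11]. It makes the variance linear in $B$.

**Lemma 2.** *The server's vector is $\widehat Y=\sum_{\mathfrak c}\widehat y_{(\mathfrak c)}$. Given $R$, the summands are independent, and each satisfies $\mathbb E\widehat y=y$ and $\mathbb E\widehat y_j^{\,2}\le8B|y_j|+8B^2\pi_j$.*

*Proof.* The bits written in block $i$ are the binary digits of $z_{d+i}+\mu_i$ minus the contribution of the block's other bits, modulo $2^k$. Since $\mu_i$ is uniform, they are uniform given $R$, $\tau$ and the chosen positions. By additivity and $n<2^k$, we have $S_{d+i}=\sum_{\mathfrak c}z_{(\mathfrak c),d+i}$. Thus each client contributes
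$$\widehat y_j=\frac{2B}{1-\pi_j}\big(z_j-\mathbf 1[\tau_j<0]\big).$$
With probability $1-\pi_j\ge\frac12$, position $j$ is not overwritten. The difference in parentheses then has mean $y_j/2B$ and second moment $|y_j|/2B$. Otherwise, it has mean $0$ and second moment $\frac12$. ∎

**Theorem 1.** *For $n\ge3$ and $d\ge C\ln^5n$, there is an $(r,0)$-summable protocol with*
$$\mathrm{Err}\le\frac Cn\sqrt{1+\ln\min\{\ln n,\ d/r\}} .$$

*Proof.* If $r<d/\ln n$, run CHIME and leave the extra bits at zero. Here $\lambda\le4k^2$, so $B\le C\sqrt{1+\ln\ln n}$ and $B^2\pi_j\le C$. If $r\ge d/\ln n$, take $p=r$, use no blocks, and send all $D$ bits. Here $\lambda=1+d/r$ and $\pi_j=0$.

In both cases, a client fails to find $y$ with probability at most $1/n$. Given $R$, the squared bias of the output is at most the fraction of failing clients, whose expectation is at most $1/n$. By Lemma 2 and $\|y\|_1\le4d$, we have $\mathbb E\|\widehat y\|_2^2\le CBd$. Since $R^TU$ is a contraction, the output's variance given $R$ is at most $CB/n$. ∎

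## 4 A Matching Lower Bound

**Theorem 2.** *Let $\Lambda=\min\{\ln n,\ \ln\frac d{\ell+1},\ \frac dr\}$. If $\Lambda\ge C$, every $(r,\ell)$-summable protocol has $\mathrm{Err}\ge c\sqrt{\ln\Lambda}/n$.*

Intuitively, the mean occupies almost all dimensions of the tally, so inputs that cancel must produce tallies that nearly cancel. The tally of a group of clients is then nearly additive in their common input. It is also bounded, while Gaussians have tails, so its slope must be small. On the other hand, integer tallies carry rounding noise, and a small slope cannot overcome this noise.

### 4.1 Setup

Fix a protocol, and let $V=\max\{1,n\cdot\mathrm{Err}\}$ and $N=\min\{n,d/(\ell+1)\}$. We use Gaussian inputs. A client given $x\in\mathbb R^d$ runs its encoder on $\bar x/(2\sqrt d)$, where $\bar x=x\cdot\mathbf 1[\|x\|_2\le2\sqrt d]$.

Let $\omega$ consist of all shared and private randomness, together with a uniformly random relabeling of the clients. Inputs are independent of $\omega$. Given $\omega$, each encoder is a deterministic function, and these $n$ random functions are exchangeable.

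*Throughout this section, every entropy, information, mmse, variance and conditional expectation is also conditioned on $\omega$.* As usual, $H$, $I$, $\mathrm{mmse}$ and a plain $\mathbb E$ average over $\omega$, whereas $\mathrm{Var}$ remains a function of it. By exchangeability, the averaged quantities do not depend on which clients receive the inputs.

**Definition 1.** A *packet* of size $M$ is a set of $M$ clients with jointly distributed inputs, each marginally $\mathcal N(0,I_d)$. Its *tally* is the sum of its bit vectors. Its *power* is $Q=\frac1d\mathbb E\|\sum x_{(\mathfrak c)}\|_2^2$. A *cluster* is a packet whose clients all have the same input.

The next two lemmas are proved in Appendix A.2.

**Lemma 3.** *For a packet of size $M\le N$, the mmse of its input sum, given its tally and side messages, is at most $18VMd$.*

**Lemma 4.** *If $Z\in[0,M]$ and $(T,Z)$ is independent of the real random variable $W$, then*
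$$I(T;Z+W)\ge\frac{\mathrm{Var}(\mathbb E[Z\mid T])}{4(\mathrm{Var}\,W+M^2)} .$$

### 4.2 The Mean Fills the Tally

We first find a scale at which clusters account for almost all of the growth in the tally's entropy. Low-power packets are nearly invisible at this scale. Studying the entropy of repeated sums in this way is familiar from additive combinatorics [12].

**Lemma 5.** *Fix a packet distribution with size $M$ and power $Q$, and integers $b,h\ge1$. Let $w=M+b$ and assume $2^hw^3\le N$. Consider independent packets with inputs $P_a$ and tallies $Z_a$, and further independent clusters of size $b$ with inputs $\theta_a$ and tallies $Y_a$. Write $Z_{\le t}=\sum_{a\le t}Z_a$, and similarly for $Y$. Then for some integer $t\in[w^2,2^{h-1}w^2]$,*
$$I(P_{t+1},\dots,P_{2t};\,Z_{\le2t}+Y_{\le t})\le C\delta d,\qquad \delta=\frac{Vw+Q}{b^2}+\frac{\ln w}h+\frac{r+2^hw^3\ell}d .$$

*Proof.* Let $\Phi(t)=H(Z_{\le t}+Y_{\le t})$. Each coordinate of this sum has variance at most $tw^2/4$, so (F1) gives $0\le\Phi(t)\le\frac m2\ln(6tw^2)$. Telescoping from $w^2$ to $2^hw^2$, we find $t$ in the stated range with
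$$\Phi(2t)-\Phi(t)\le\frac m2\ln2+\frac m{2h}\ln(6w^4).\tag{1}$$
Let $\Psi=H(Z_{\le2t}+Y_{\le t})$ and $S=Z_{\le2t}+Y_{\le2t}$. The information we want to bound is $\Psi-\Phi(t)$, while $\Phi(2t)-\Psi=I(\theta_{t+1},\dots,\theta_{2t};S)$. We show that the latter is close to $\frac d2\ln 2$ or larger.

Let $O$ consist of $S$ and the side messages of these $2tw\le2^hw^3$ clients. Put $\Theta'=\sum_{a\le t}\theta_a$, $\Theta''=\sum_{t<a\le2t}\theta_a$, $\Theta=\Theta'+\Theta''$ and $\widehat\Theta=\mathbb E[\Theta\mid O]$. The total input sum is $b\Theta$ plus a term of second moment $2tQd$. Lemma 3 therefore gives $\mathbb E\|\Theta-\widehat\Theta\|_2^2\le2td\eta$, where $\eta=(36Vw+2Q)/b^2$. By the parallelogram law,
$$\mathbb E\|\Theta'-\tfrac12\widehat\Theta\|_2^2+\mathbb E\|\Theta''-\tfrac12\widehat\Theta\|_2^2=\tfrac12\mathbb E\|\Theta'-\Theta''\|_2^2+\tfrac12\mathbb E\|\Theta-\widehat\Theta\|_2^2\le td(1+\eta).$$
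By exchangeability, $\Theta'$ and $\Theta''$ have the same mmse given $O$, which is thus at most $td(1+\eta)/2$. Using (F2) and subtracting the entropy of the side messages,
$$\Phi(2t)-\Psi\ge\frac d2(\ln2-\eta)-2^hw^3\ell.\tag{2}$$
Subtract (2) from (1), and use $m=d+r\le2d$. ∎

### 4.3 Large Clusters Have a Small Slope

A coordinate of the tally of $t$ clusters of size $b$ could have variance of order $tb^2$. We show that it is much smaller on average once a few coordinates are revealed. Revealing random coordinates is a device from the pinning lemma [13].

**Lemma 6.** *There is a constant $C_1$ for which the following holds. Let $s,\gamma\in(0,1)$, let $b,t,g\ge2$ be integers, and put*
$$w_*=3bt^2g^2,\qquad\delta_*=\frac Vb+\frac{\ln w_*}g+\frac{r+2^gw_*^3\ell}d .$$
*Assume $2^gw_*^3\le N$ and $\delta_*\le\gamma e^{-C_1/s^2}$. Let $X$ be the total tally of $t$ independent clusters of size $b$. Then some set $J$ of at most $\gamma m$ coordinates satisfies*
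$$\sum_{j=1}^m\mathbb E\,\mathrm{Var}(X_j\mid X_J)\le2s^2mtb^2 .$$

*Proof.* **A packet that cancels.** Take $\kappa=tg^2$ independent groups of $t$ such clusters, with tallies $X^1,\dots,X^\kappa$. They contain $t^2g^2$ clusters, with inputs $\theta_a$. Add one cluster of size $b'=btg$ with input $-\frac1{tg}\sum_a\theta_a\sim\mathcal N(0,I_d)$ and tally $Y^0\in[0,b']^m$.

The resulting packet has power $0$, tally $Z=\sum_lX^l+Y^0$, and size $M$ with $M+b'\le w_*=3b'^2/b$. Both $\sum_lX^l_j$ and $Y^0_j$ have standard deviation at most $b'/2$, so $\mathrm{Var}\,Z_j\le b'^2$.

Apply Lemma 5 to this packet with cluster size $b'$ and $h=g$, and let $t'\ge M^2$ be the resulting scale. By (F3) and exchangeability,
$$t'\cdot I(X^1,\dots,X^\kappa;\,Z+W)\le C\delta_*d,\tag{3}$$
where $W$ is the tally of the other $2t'-1$ packets and the $t'$ clusters. Observe that $\mathrm{Var}\,W_j+M^2\le4t'b'^2$.

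**Revealing coordinates.** Let $j_1,\dots,j_m$ be an independent, uniformly random ordering of the coordinates. Let $\mathcal F_i$ be generated by $\omega$, the ordering, and coordinates $j_1,\dots,j_i$ of $X^1,\dots,X^\kappa$. Define
$$\Delta_i=\big(\mathbb E[Z_{j_i}\mid\mathcal F_i]-\mathbb E[Z_{j_i}\mid\mathcal F_{i-1}]\big)/b' .$$
By the chain rule and Lemma 4, the information in (3) is at least
$$\sum_iI\big((X^l_{j_i})_{l\le\kappa};\,Z_{j_i}+W_{j_i}\,\big|\,\mathcal F_{i-1}\big)\ge\frac1{16t'}\sum_i\mathbb E\Delta_i^2 .$$
Hence some $i\le\lceil\gamma m\rceil$ has $\mathbb E\Delta_i^2\le C\delta_*/\gamma$. Fix this $i$, and set
$$\xi_l=\big(X^l_{j_i}-\mathbb E[X^l_{j_i}\mid\mathcal F_{i-1}]\big)/b',\qquad u=\sum_l\mathbb E[\xi_l^2\mid\mathcal F_{i-1}] .$$
Given $\mathcal F_{i-1}$, the $\xi_l$ are independent and centered. Since $Y^0\in[0,b']^m$,
$$\Big|\sum_l\xi_l\Big|\le|\Delta_i|+1.\tag{4}$$

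**Gaussian tails.** Given $\mathcal F_0$, each $X^l_{j_i}$ is a sum of $t$ independent variables in $[0,b]$, so its fourth central moment is at most $Ct^2b^4$. As $b'^2=\kappa tb^2$, conditional Jensen gives $\mathbb E\xi_l^4\le C/\kappa^2$. Therefore $\mathbb Eu^2\le C$ and $\sum_l\mathbb E|\xi_l|^3\le C/\sqrt\kappa\le C\delta_*$.

Fix a smooth $\varphi$ with $\mathbf 1[|v|\ge3]\le\varphi(v)\le\mathbf 1[|v|\ge2]$, and let $G$ be an independent standard normal variable. Lindeberg's replacement inequality, applied given $\mathcal F_{i-1}$, and (4) yield
$$\Pr[u>s^2]\cdot\Pr[|G|\ge3/s]\le\mathbb E\varphi(\sqrt u\,G)\le\mathbb E\varphi\Big(\sum_l\xi_l\Big)+C\sum_l\mathbb E|\xi_l|^3\le\mathbb E\Delta_i^2+C\delta_* .$$
The right side is at most $Ce^{-C_1/s^2}$, and $\Pr[|G|\ge3/s]\ge e^{-C/s^2}$. For large enough $C_1$, we conclude that
$$\mathbb Eu\le s^2+\sqrt{\mathbb Eu^2\cdot\Pr[u>s^2]}\le2s^2 .$$
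Let $J=\{j_1,\dots,j_{i-1}\}$. By independence of the groups and exchangeability, $\mathbb Eu$ is the average over orderings of $\mathbb E\,\mathrm{Var}(X_{j_i}\mid X_J)/(tb^2)$. Since $j_i$ is uniform outside $J$, some value of $J$ satisfies the claim. ∎

### 4.4 Small Clusters Are Noisy

**Lemma 7.** *Let $K=\lceil18e^{14}V\rceil$ and assume $K\le N$. Let $A$ be the tally of a cluster of size $K$, and let $u_j=\mathbb E[\mathrm{Var}(A_j\mid A_1,\dots,A_{j-1})\mid\omega]$. Then $\mathbb E\sum_j\sqrt{u_j}\ge d$.*

*Proof.* By Lemma 3, the cluster's common input has mmse at most $18Vd/K\le e^{-14}d$. By (F2), the tally and side messages carry at least $7d$ nats. The side messages carry at most $K\ell\le d$, so $H(A)\ge6d$. By the chain rule, (F1) and Jensen's inequality,
$$6d\le\mathbb E\sum_j\tfrac12\ln\big(2\pi e(u_j+\tfrac1{12})\big)\le m+4\,\mathbb E\sum_j\sqrt{u_j}.$$
The result follows from $m\le2d$. ∎

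### 4.5 Proof of Theorem 2

Let $K$ be as in Lemma 7. Set $s=1/(C_2K)$ and $g=\lceil e^{C_3/s^2}\rceil$, for large integer constants $C_2$ and $C_3$. We show that $\Lambda<2g$. This gives $\ln\Lambda\le CV^2$. For large $\Lambda$ it forces $V>1$, so $V=n\cdot\mathrm{Err}$ and the theorem follows.

Assume instead that $\Lambda\ge2g$. Then $N\ge e^{2g}$, $r/d\le1/g$ and $e^g\ell/d\le1/g$.

**Parameters.** Let a packet consist of $g^2$ independent clusters of size $K$, so that $M=Kg^2$ and $Q=K^2g^2$. Set
$$b=Kg/s,\qquad w=M+b,\qquad h=\lceil s^{-2}\ln w\rceil .$$
For any $t$ in the range of Lemma 5, set $\gamma=s^2/\ln(tb+1)$. Since $K\le1/s$, we have $\ln w\le CC_3s^{-2}$. Thus $h$, $\ln t$ and $\ln w_*$ are at most $CC_3s^{-4}$, and $1/\gamma\le CC_3s^{-6}$.

Meanwhile, $g$ is exponential in $C_3/s^2$. So for large $C_3$, chosen independently of $C_2$, both $2^hw^3$ and $2^gw_*^3$ are at most $e^g$, and
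$$\delta\le3s^2+\frac3g\le4s^2,\qquad\delta_*\le\frac{3+\ln w_*}g\le\gamma e^{-C_1/s^2}.$$
Hence Lemmas 5 and 6 apply. Take $t$ from Lemma 5, let $X=Y_{\le t}$, and take $J$ from Lemma 6. Write $P=(P_{t+1},\dots,P_{2t})$ and $S=Z_{\le2t}+X$.

**The packets reveal little.** We have $H(X_J)\le\gamma m\ln(tb+1)\le2s^2d$. By Lemma 5,
$$I(P;S\mid X_J)\le I(P;S)+H(X_J)\le C_4s^2d=\frac{C_4d}{C_2^2K^2},\tag{5}$$
where $C_4$ depends on neither $C_2$ nor $C_3$.

**The packets reveal more.** $P$ consists of the inputs of $L=tg^2$ independent clusters of size $K$. Let $A$ be the tally of one of them, and let $W=S-A$. Then
$$\mathrm{Var}(W_j\mid X_J)+K^2\le\sigma_j^2:=\mathrm{Var}(X_j\mid X_J)+2LK^2 .$$
Since $s^2tb^2=LK^2$, Lemma 6 gives $\mathbb E\sum_j\sigma_j^2\le4mLK^2\le8dLK^2$.

Given $\omega$, the tally $A$ is independent of $(W,X_J)$. By (F3), the chain rule and Lemma 4,
$$I(P;S\mid X_J)\ge L\sum_jI(A_j;A_j+W_j\mid A_1,\dots,A_{j-1},X_J)\ge\frac L4\,\mathbb E\sum_j\frac{u_j}{\sigma_j^2}.$$
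By the Cauchy–Schwarz inequality and Lemma 7, this is at least
$$\frac L4\cdot\frac{\big(\mathbb E\sum_j\sqrt{u_j}\big)^2}{\mathbb E\sum_j\sigma_j^2}\ge\frac d{32K^2}.$$
This contradicts (5) once $C_2^2>32C_4$. ∎

**Corollary 1.** *If $n,d\to\infty$ and $r,\ell=o(d)$, every sequence of $(r,\ell)$-summable protocols has $n\cdot\mathrm{Err}\to\infty$.*

**Corollary 2.** *If $C\le n\le d$, $r\le d/C$ and $\ell\le\sqrt d$, the optimal error is $\Theta\big(\frac1n\sqrt{\ln\min\{\ln n,d/r\}}\big)$.*

## 5 Discussion

**Proven Error Bounds.** The table summarizes the bounds for $C\le n\le d$ and small $\varepsilon$.

| Server receives | Bits per client | Upper bound | Lower bound |
|---|---|---|---|
| Every message | $d(1+o(1))$ | $O(1/n)$ [1] | $\Omega(1/n)$ |
| The sum (previously) | $d$ | $O(\log(nd)/n)$ [3] | $\Omega(1/n)$ |
| The sum | $d$ | $O(\sqrt{\log\log n}/n)$ | matching |
| The sum | $(1+\varepsilon)d$, $\ \varepsilon\ge1/\ln n$ | $O(\sqrt{\log(1/\varepsilon)}/n)$ | matching |

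**Constants and Computation.** The separation is asymptotic. We did not optimize the constants, and Theorem 2 does not give a useful numerical bound at practical values of $n$. CHIME's checksums take linear time, but its first step uses a uniform rotation and a linear program.

**Model Assumptions.** CHIME needs a common bound on the norms, which THC [4] obtains in a short preliminary round. Unlike DRIVE, its error scales with this bound rather than with the average squared norm. As in any exact summation, partial tallies take up to $\lceil\log_2(n+1)\rceil$ bits per coordinate. Protocols that re-encode partial sums inside the network, such as [14], are outside our model.

**Long Side Messages.** Our bounds can differ when $d/(\ell+1)$ is far smaller than any power of $n$. The optimal error in this range remains open.

## 6 Conclusions

DRIVE's $O(1/n)$ guarantee cannot be combined with in-path summation at $d(1+o(1))$ bits per client. With $d$ bits and $n\le d$, the loss is a factor of $\Theta(\sqrt{\log\log n})$, and CHIME attains it.

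## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

By the Garnaev–Gluskin theorem [15], $\mathbb R^D$ has a subspace of dimension $D-p=d$ on which $\|v\|_2\le C\sqrt{\ln(eD/p)/p}\,\|v\|_1$. Since $\ln(e\lambda)\le\lambda$ and $p\ge d/\lambda$, its vectors satisfy $\|v\|_1\ge\rho\|v\|_2$ with $\rho=c\sqrt d/\lambda$.

Let the rows of $U$ be an orthonormal basis of this subspace. The support function of $U[-1,1]^D$ at $z$ is $\|U^Tz\|_1\ge\rho\|z\|_2$. Thus $U[-1,1]^D$ contains the ball of radius $\rho$.

Let $v=U^TRx$. The columns of $U$ have norm at most $1$, so the spherical cap bound gives $\Pr[|v_j|>a]\le2e^{-a^2/2}$. Let $v'$ be $v$ clipped to $[-\beta,\beta]^D$. For $\beta=C\sqrt{\ln\lambda}$,
$$\mathbb E\|v-v'\|_2^2\le4De^{-\beta^2/2}\le\rho^2/4 .$$
The distance $\|v-v'\|_2$ is a $1$-Lipschitz function of $Rx$, which is uniform on a sphere of radius at most $\sqrt d$. By concentration on the sphere, it exceeds $\rho$ with probability at most $2e^{-c\rho^2}$.

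When it does not, $U(v-v')=Uv''$ for some $v''\in[-1,1]^D$. Take $y=v'+v''$ and $B=\beta+1$. Then $Uy=Rx$, $\|y\|_\infty\le B$ and $\|y\|_1\le\sqrt{Dd}+D\le2D$. ∎

### A.2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Run the protocol on $\lfloor n/M\rfloor\ge n/(2M)$ independent copies of the packet, and give the remaining clients zero. The server estimates $\sum\bar x_{(\mathfrak c)}$ with squared error at most $4dn^2\,\mathrm{Err}\le4Vnd$.

Revealing $\omega$ and each copy's tally can only lower the optimal error. Given these and the side messages, the copies are independent, so their mmse values add. By exchangeability, each is at most $8VMd$.

It remains to undo the truncation. For $q=\|x\|_2^2>4d$, we have $q\le\frac4{9d}(q-d)^2$. Since $\mathbb E(q-d)^2=2d$, this gives $\mathbb E\|x-\bar x\|_2^2\le1$. Truncation thus changes the packet's input sum by a vector of second moment at most $M^2\le Md$. The mmse is at most $2\cdot8VMd+2Md\le18VMd$. ∎

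*Proof of Lemma 4.* This is the classical Hellinger form of the Cramér–Rao argument. Let $\nu$ be the law of $Z+W$, let $\mu$ be its mean, and let $\nu_T$ be its law given $T$. Under both laws, the second moment about $\mu$ is at most $\sigma^2=\mathrm{Var}\,W+M^2$. By the Cauchy–Schwarz inequality,
$$(\mathbb E[Z\mid T]-\mathbb EZ)^2\le\int\big(\sqrt{d\nu_T}-\sqrt{d\nu}\big)^2\cdot\int(v-\mu)^2\big(\sqrt{d\nu_T}+\sqrt{d\nu}\big)^2\le\mathrm{KL}(\nu_T\|\nu)\cdot4\sigma^2 .$$
Averaging over $T$ concludes the proof. ∎
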